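# Contextual Depth and the Hardness of Exact Inference in Fixed Positive Bayesian Networks that Exclude a Topological Minor

Claude

*Autonomous unpublished manuscript*

**Abstract.** The known treewidth lower bounds for probabilistic inference allow the reduction to choose the probability tables. We fix a network together with its tables, allow unlimited preprocessing, and vary only the evidence. We consider networks without zero probabilities whose minimal Markov network excludes a fixed topological minor. The *contextual depth* of such a network is the least depth of recursive conditioning when context-specific independence is exploited. Assume that, for some $\delta>0$, counting the solutions of formulas with $s$ variables and $s$ clauses requires circuits of size $2^{s^\delta}$. We show that a class of these networks then has quasi-polynomial circuits for exact inference with likelihood evidence if and only if its contextual depth is polylogarithmic. If the minimal Markov networks are planar or have bounded degree, treewidth can replace contextual depth. For positive binary networks with generic tables, whose moralised graph excludes a fixed topological minor, we prove the same characterisation for ordinary evidence, in terms of the treewidth of that graph.

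## 1 INTRODUCTION

A Bayesian network is usually built once and then consulted many times. Junction-tree propagation answers each consultation at a cost exponential in the treewidth of the moralised graph [1]. The owner of a network of large treewidth would like to know whether another method, perhaps designed for this network alone, can do substantially better.

Kwisthout, Bodlaender and van der Gaag [2], building on work of Marx [3], gave a negative answer under the Exponential Time Hypothesis (ETH) for algorithms that must accept all networks. They asked whether properties such as planarity can be exploited, or whether the lower bound extends to every instance. Chandrasekaran, Srebro and Harsha [4] proved conditional lower bounds for undirected models on every sequence of graphs of growing treewidth. Amarilli and Monet [5] obtained a related result for weighted matchings. In all of these results the reduction writes the tables, so none of them shows that a given network is hard. Moreover, refutations of the ETH were announced in 2026; see [6].

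The tables do matter. Context-specific independence and determinism can make networks of large treewidth easy [7, 8]. A result about every instance has to account for all such local structure, including kinds that no present algorithm uses.

In this paper, we give such a result for exact inference with likelihood evidence. It covers all networks without zero probabilities whose minimal Markov network excludes a fixed topological minor. This includes graphs of bounded degree, planar graphs, and all proper minor-closed classes. We make no further assumption on the tables or on the numbers of values. We prove that a network of large contextual depth can be made to count the solutions of large formulas through its evidence alone. Under a circuit lower bound hypothesis for counting, recursive conditioning [9] with context-specific independence is therefore optimal on each of these networks, up to a polynomial in the exponent.

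If the minimal Markov network is planar or has bounded degree, large treewidth already suffices for the reduction. In the planar case the reduction loses only a factor polylogarithmic in the size of the network. With ordinary evidence there are exceptional easy networks, and we give an example. For binary networks whose moralised graph has large treewidth and excludes a fixed topological minor, we show that the reduction works with ordinary evidence for all positive tables outside a proper algebraic set.

Section 2 fixes our notation and introduces contextual depth. Section 3 describes the plan of the proof and states the results on which it rests. Section 4 contains the reduction and the main theorems, and Section 5 discusses their limits.

## 2 PRELIMINARIES

### 2.1 Bayesian networks

A Bayesian network $\mathcal B$ consists of an acyclic digraph on $n$ discrete variables and an explicit rational probability table for each variable given its parents. We write $\Pr$ for its joint distribution and $G^M_{\mathcal B}$ for its moralised graph. Its size in bits is $N$, which we take to exceed a suitable absolute constant. The network is *positive* if no table contains a zero. Logarithms are to base 2.

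*Likelihood evidence* $\lambda$ assigns to each variable $X$ a non-zero vector $\lambda_X$ of integers between 0 and $N$, indexed by the values of $X$. Its *weight* is
$$w(\lambda)=\sum_{\mathbf x}\Pr(\mathbf x)\prod_X\lambda_X(x_X).$$
The terms of this sum, divided by $w(\lambda)$, form the posterior distribution. The evidence is *ordinary* if every $\lambda_X$ is a unit vector or the all-ones vector. Each network defines its own computational problem:

LIKELIHOOD INFERENCE($\mathcal B$)
**Instance:** A variable $X$, a value $x$ of $X$, and likelihood evidence $\lambda$.
**Output:** The probability $\Pr(x\mid\lambda)$, as a fraction.

INFERENCE($\mathcal B$) is the same problem for ordinary evidence. The two kinds of evidence can differ in complexity [10]. A posterior probability is a quotient of two weights. Conversely, by entering the evidence one variable at a time, we obtain a weight from at most $N$ posterior probabilities.

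### 2.2 Interaction graphs and contextual depth

Let $F$ be a positive function of finitely many discrete variables, each having a value called 0. There is a unique factorisation $F=c\prod_S\phi_S$ over the non-empty sets $S$ of variables, in which the positive *potential* $\phi_S$ depends only on $S$ and equals 1 whenever one of its arguments is 0 [11]. The sets $S$ with $\phi_S\not\equiv1$ are the *hyperedges* of $F$.

The *interaction graph* $G(F)$ joins two variables if they share a hyperedge. Equivalently, some assignment to the other variables turns $F$ into a matrix of rank at least two. For a positive network we write $G(\mathcal B)=G(\Pr)$. This is its minimal Markov network, and it is a subgraph of $G^M_{\mathcal B}$.

The function $F$ is a product of one factor per component of $G(F)$. We call $F$ *indecomposable* if it is not a product of functions on two complementary non-empty sets of variables. This holds exactly when $G(F)$ is connected.

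A *restriction* of $F$ fixes the values of some variables. Its interaction graph is a subgraph of $G(F)$. For a family of hyperedges and a set $U$, let $G_U$ be the graph on $U$ in which two vertices are adjacent if they share a hyperedge *contained in* $U$. Fixing all variables outside $U$ to 0 gives a restriction with interaction graph $G_U$. This graph can be much sparser than the subgraph induced by $U$.

**Definition 1** *The* contextual depth $\mathrm{cd}(F)$ *is 0 if $F$ has no variables. If $G(F)$ is disconnected, it is the largest contextual depth of the factors belonging to the components. Otherwise,*
$$\mathrm{cd}(F)=1+\min_X\max_x\ \mathrm{cd}(F|_{X=x}).$$
*We write $\mathrm{cd}(\mathcal B)=\mathrm{cd}(\Pr)$.*

The inequality $\mathrm{cd}(F)\le 1+\max_x\mathrm{cd}(F|_{X=x})$ holds for every variable $X$, also when $G(F)$ is disconnected. Repeatedly fixing balanced separators therefore gives
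$$\mathrm{cd}(\mathcal B)\le(\mathrm{tw}(G(\mathcal B))+1)(\log n+1).\tag{1}$$

**Example 1** *Take a square grid of binary variables and a binary root $S$. If $S=0$, each grid variable agrees with its left neighbour with probability $2/3$. If $S=1$, it does so with its upper neighbour. It is uniform if that neighbour is missing. The interaction graph contains the grid, and is planar after deletion of $S$. Either value of $S$ leaves disjoint paths, so the contextual depth is $O(\log n)$.*

**Example 2** *Take any cubic graph. Place a uniform root $\sigma_e=\pm1$ on each edge. On each vertex place a child $\tau_v=\pm1$ with table $\frac12(1+\frac12\tau_v\prod_{e\ni v}\sigma_e)$. Given ordinary evidence, expand the product of the tables of the observed children and sum over the unobserved roots. The term of a set of children survives only if the set is a union of components of the graph of unobserved edges. The weight thus factorises over these components and is computable in polynomial time. Yet the interaction graph has maximum degree 6 and can have linear treewidth.*

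### 2.3 Complexity theory

To allow unlimited preprocessing, we measure a finite problem $A$ by the size $\mathrm{size}(A)$ of a smallest Boolean circuit that solves it. We say that $A$ *reduces to $B$ with overhead $t$* if a circuit of size $t$ with oracle gates for $B$ solves $A$. In that case $\mathrm{size}(A)\le t\cdot\mathrm{size}(B)$. A bound is *quasi-polynomial* if it is $2^{(\log N)^{O(1)}}$.

Definition 1 describes a run of recursive conditioning [9] that uses context-specific independence [7]. To compute a weight, we multiply over components and sum over the values of the chosen variable, using stored conditional probabilities. If variables have at most $d$ values, the recursion has at most $nd^{\mathrm{cd}(\mathcal B)}$ leaves. Its intermediate results are conditional expectations of products of likelihoods, and have $O(N\log N)$ bits. Every positive network therefore satisfies
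$$\mathrm{size}(\text{LIKELIHOOD INFERENCE}(\mathcal B))\le d^{\mathrm{cd}(\mathcal B)}N^{O(1)}.\tag{2}$$

Our reductions start from the following problem:

#SAT($s$)
**Instance:** A formula in conjunctive normal form with $s$ variables and $s$ clauses.
**Output:** Its number of satisfying assignments.

*Hypothesis* $\mathrm H_\delta$ states that $\mathrm{size}(\#\mathrm{SAT}(s))\ge2^{s^\delta}$ for all sufficiently large $s$. Assuming it for every $\delta<1$ is a non-uniform analogue of the counting Satisfiability Hypothesis [6]. Our characterisation needs it for just one $\delta>0$, and the reductions themselves are unconditional.

## 3 THE BASIC APPROACH

Earlier reductions [3, 4] delete and contract edges by choosing suitable tables. We have to achieve the same effect by evidence, and do so in three steps.

First, we show that large contextual depth yields a restriction whose interaction graph contains a widely spaced copy of a prescribed planar graph. Second, we enter evidence that narrows each edge of the copy to one binary variable. The resulting tables are beyond our control, but satisfy two rank conditions. Third, we show that these conditions suffice for counting. Observations in small pendant trees produce so many different messages that, modulo suitable primes, we can choose the transfer matrices along the edges.

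A graph *excludes $K_h$* if it has no subdivision of the complete graph $K_h$ as a subgraph. A graph is *subcubic* if its degrees are at most 3. An *apex graph* is planar after deletion of one vertex. A *torso* of a tree-decomposition is the graph induced by a bag, with its intersection with each neighbouring bag made into a clique. The first step uses the following results.

- **(G1)** A planar graph with $m$ vertices is a minor of a grid of side $O(m)$ [12]. It is then an induced minor of the grid of twice that side. If it is subcubic, the grid contains a subdivision of it.
- **(G2)** A graph of treewidth $k\ge2$ has a subcubic subgraph of treewidth at least $k/(\log k)^{O(1)}$ [13].
- **(G3)** For an absolute constant $C$, a graph of maximum degree $\Delta$ and treewidth at least $C(r^{10}+2^{\Delta^5})$ has the grid of side $r$ as an induced minor [14].
- **(G4)** For each apex graph $A$ there is a $C_A$ such that every connected graph with no $A$ minor and treewidth at least $C_Ar$ can be contracted to $\Gamma_r$. Here $\Gamma_r$ is a triangulated grid of side $r$ with one corner joined to all boundary vertices [15].
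- **(G5)** For each $h$ there are a number $a$ and an apex graph $A$ with the following property. Every graph excluding $K_h$ has a tree-decomposition in which each torso, after deletion of at most $a$ vertices, has maximum degree at most $a$ or has no $A$ minor.

Statement (G5) is the structure theorem of Grohe and Marx [16], combined with Grohe's result that minors of almost embeddable graphs without apices have bounded local treewidth [17]. The third step uses two further results.

- **(A1)** If any two of $b$ simple curves in the plane meet in at most two points, then $a$ points have $O(a^{3/5}b^{4/5}+a+b)$ incidences with these curves [18].
- **(A2)** Let $p\ge5$ be prime. If $S_1,S_2,S_3\subseteq\mathrm{PSL}_2(p)$ and $|S_1||S_2||S_3|>p^8$, then $S_1S_2S_3=\mathrm{PSL}_2(p)$ [19, 20].

## 4 THE COMPLEXITY RESULTS

### 4.1 Finding a fat copy

In this subsection $H$ is a connected planar subcubic graph with $m\ge2$ vertices. We use the notion of a fat minor [21]. A *$q$-fat copy* of $H$ in a graph consists of connected vertex sets $B_v$ and $B_e$, one for each vertex and each edge of $H$. The set $B_e$ meets $B_v$ whenever $v$ is an end of $e$, and all other pairs of these sets are at distance at least $q$.

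An *expansion* of $H$ is obtained by subdividing every edge at least once and then replacing some vertices of degree 3 by triangles, with one path attached at each corner. The following fact is standard.

**Lemma 1** *Suppose that $G$ has $H$, with every edge subdivided three times, as an induced minor. Then $G$ has an induced expansion of $H$. This holds in particular if $G$ has a 4-fat copy of $H$.*

**Proof.** For each edge $e=uv$, take a shortest path between the branch sets of $u$ and $v$ through the sets representing $e$. It has at least three inner vertices. Call the second one $z_e$, and add the earlier and later ones to the sets of $u$ and $v$ respectively. Now $z_e$ has exactly one neighbour in each of these sets.

Shrink each branch set to a minimal connected set adjacent to its vertices $z_e$. For degree at most 2 this gives a path. For degree 3, consider the set together with its three pendant vertices $z_e$. Every other vertex separates two of them, so every block has at most three vertices. The graph is therefore a subdivided claw or a triangle with three legs. □

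We cannot apply (G3) directly to an interaction graph, because observing the variables around an induced path may destroy the edges of the path. The next lemma overcomes this difficulty. Its rounds of contraction and sparsification follow Korhonen's proof of (G3), with a different invariant.

**Lemma 2** *For each $\Delta$ there is a $C$ with the following property. If a family of hyperedges on $V$ is such that $G=G_V$ has maximum degree at most $\Delta$ and treewidth at least $Cm^{20}$, then some $G_U$ has a 6-fat copy of $H$.*

**Proof.** Hyperedges have at most $r=\Delta+1$ vertices. Put $\ell=22r$ and $R=7r+4\ell r$. Call a set $X$ *coherent* if $G_X$ is connected. A *spider* consists of disjoint sets $A_0,\dots,A_4$ such that $A_0$ is non-empty and coherent and, for $i=1,\dots,4$, the set $A_0\cup A_i$ is coherent and $|A_i|>3r$.

We first claim that a minimal coherent set $X$ containing at most three given terminals contains no spider. Suppose that it does. Join each terminal outside the spider to the spider by a shortest chain of intersecting hyperedges within $X$. Only the last hyperedge of a chain meets the spider. For each terminal choose an $i\ge1$ such that the terminal or its chain meets $A_0\cup A_i$. Some $j\ge1$ is not chosen. The chains and the sets $A_i$ with $i\ne j$ have a coherent union. It contains the terminals and at most $3r$ vertices of $A_j$, contradicting minimality.

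Next we remove all spiders with at most $R$ vertices. Colour $V$ with a number of colours depending only on $\Delta$, so that vertices of equal colour are at distance more than $2R$ in $G$. Start with $U=V$ and process the colours in turn. For each $v\in U$ of the current colour, let

- $D_v$ be the ball of radius $R$ around $v$ in $G$;
- $C_v$ be the component of $v$ in $G_{U\cap D_v}$;
- $I_v$ be the set of vertices of $C_v$ at distance less than $R$ from $v$ in $G$.

The sets $C_v$ are disjoint and coherent. A hyperedge within $U$ that meets $I_v$ lies in $C_v$.

Contract all sets $C_v$ in $G_U$. This reduces the treewidth by a factor bounded in terms of $\Delta$. Take a subcubic subgraph $J$ of the result by (G2), and represent its edges by edges of $G_U$. These have at most three ends in each $C_v$. Let $X_v\subseteq C_v$ be a minimal coherent set containing those ends, or the empty set if there are none. Delete all sets $I_v\setminus X_v$ from $U$.

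The representing edges survive, because their hyperedges avoid every $I_v$. Apart from isolated vertices, $J$ is thus a minor of the new $G_U$. A remaining spider with at most $R$ vertices that contains $v$ would lie in $I_v$, and hence in $X_v$, contrary to the claim. Later deletions create no spiders. If $C$ is large enough, we therefore end with no spider of at most $R$ vertices and with $\mathrm{tw}(G_U)\ge\sqrt{\mathrm{tw}(G)}$.

Let $\Lambda$ be the intersection graph of the hyperedges within $U$. It has maximum degree at most $r2^\Delta$. Replacing the hyperedges in each bag by their vertices shows that $\mathrm{tw}(G_U)+1\le r(\mathrm{tw}(\Lambda)+1)$. Attach a cycle of length three at each leaf of $H$ and subdivide every edge $10\ell$ times. By (G1), (G3) and Lemma 1, $\Lambda$ has an induced expansion $\Gamma$ of this graph. Every vertex of $\Gamma$ is the middle of an induced path with $2\ell+1$ vertices.

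Let $S,S'$ be hyperedges at distance at least $2\ell+2$ in $\Gamma$. We claim that their distance in $G_U$ is at least 6. Otherwise, let $A_0$ be the union of $S$, $S'$ and at most five hyperedges connecting them, so that $|A_0|\le7r$. The induced paths centred at $S$ and $S'$ have four halves of $\ell$ hyperedges each. Since $\Gamma$ is induced in $\Lambda$, the unions of these halves are pairwise disjoint, and each has at least $\ell/2=11r$ vertices. Removing $A_0$ from them gives the sets $A_1,\dots,A_4$ of a spider with at most $R$ vertices, a contradiction.

For a vertex $v$ of $H$, let $B_v$ be the union of the hyperedges forming its branch vertex or triangle in $\Gamma$ and the first $2\ell$ inner hyperedges on each incident path. Let $B_e$ be the union of the remaining hyperedges on the path of $e$. Parts that have to be far apart are at distance at least $4\ell$ in $\Gamma$, so these sets form a 6-fat copy. □

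**Lemma 3** *For each apex graph $A$ there is a $C$ with the following property. If the grid of side $r$ contains a subdivision of $H$, then every graph with no $A$ minor and treewidth at least $Cr$ has a 6-fat copy of $H$.*

**Proof.** By (G4), a component contracts to $\Gamma_{20r+40}$. Scale the drawing of $H$ by 20 and place it in the middle. Let $B_v$ consist of $v$ and the first six steps along each incident path. Let $B_e$ be the part of the path of $e$ between these sets, including its two ends. This is a 6-fat copy. Preimages under contraction are connected and are at least as far apart. □

**Lemma 4** *For each $h$ there is a $C$ with the following property. Let $F$ be a positive function of $n\ge2$ variables such that $G(F)$ excludes $K_h$ and $\mathrm{cd}(F)\ge Cm^{20}\log n$. Then the interaction graph of some restriction of $F$ has a 4-fat copy of $H$.*

**Proof.** Suppose that no restriction has such a copy. We show that $O_h(m^{20})$ variables can be fixed adaptively so that, whatever their values, all components have at most $n/2$ variables. The factors of these components are proportional to restrictions of $F$. Induction then gives $\mathrm{cd}(F)=O_h(m^{20}\log n)$, which proves the lemma.

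In the decomposition from (G5), choose a bag whose removal leaves components of at most $n/2$ vertices. Let $Y$ be the set of variables outside this bag. Fix the at most $a$ exceptional variables of its torso to arbitrary values; these play the part of the root in Example 1. Let $X$ be the rest of the bag, $\tau$ the rest of the torso, and $G'$ the interaction graph of the restriction $F'$ so obtained.

For $U\subseteq X$, let $G^*_U$ join two vertices of $U$ if $G'_{U\cup Y}$ has a path between them with all inner vertices in $Y$. Then $G^*_X$ is a subgraph of $\tau$.

The graphs $G^*_U$ arise from one family of hyperedges on $X$. This family consists of the hyperedges of $F'$ within $X$, together with each set $S\subseteq X$ that is the neighbourhood, in $G'_{S\cup Y}$, of a component of $G'_{S\cup Y}-S$. Indeed, such a set is a clique of $G^*_U$ whenever $S\subseteq U$. Conversely, let $D$ be a component of $G'_{U\cup Y}-U$ with neighbourhood $S$. Every hyperedge within $U\cup Y$ that meets $D$ lies in $D\cup S$, so $S$ belongs to the family.

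Suppose that $\mathrm{tw}(G^*_X)$ exceeds a sufficiently large multiple of $m^{20}$. Then some $G^*_U$ has a 6-fat copy of $H$: we use Lemma 2 if $\tau$ has bounded degree, and otherwise (G1) and Lemma 3 with $U=X$. Add to each set of the copy all adjacent components of $G'_{U\cup Y}-U$. The enlarged sets are connected in $G'_{U\cup Y}$. Mapping each component to one of its neighbours does not increase distances, and sends each enlarged set to within distance 1 of the original set in $G^*_U$. The enlarged sets thus form a 4-fat copy in $G'_{U\cup Y}$, contrary to our assumption.

Hence $G^*_X$ has a tree-decomposition of width $O_h(m^{20})$. Assign each vertex of $X$ to a node whose bag contains it. Assign the vertices of each component of $G'-X$ to one node whose bag contains its neighbourhood, which is a clique. Choose a node whose removal leaves subtrees with at most $n/2$ assigned vertices each, and let $S$ be its bag. A component of $G'-S$ is either a component of $G'-X$ or is assigned to one such subtree. Fixing the variables of $S$ therefore completes the step. □

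### 4.2 Narrowing the edges

From now on $H$ is a connected simple planar graph whose degrees are 1 or 3.

**Definition 2** *An* edge network *on $H$ has a binary variable $z_e$ for each edge and a positive table $T_v$ on the variables at each vertex. A* query *fixes some of the variables. Its answer is the sum of $\prod_vT_v$ over the others. The edge network is* regular *if:*

- **(R1)** *the table at each vertex of degree 3 is indecomposable;*
- **(R2)** *for each edge $e=uv$ between vertices of degree 3, the table $\sum_{z_e}T_uT_v$ is a non-singular $4\times4$ matrix whenever its rows are indexed by one variable at $u$ and one at $v$.*

We say that $\mathcal B$ *realises* an edge network if the answers are a fixed constant times weights of evidence in $\mathcal B$, where fixing $z_e$ corresponds to setting certain likelihoods to zero.

A realised edge network can be assumed to have integer tables with at most $N^3$ bits in total. To see this, let $W(\mathbf z)$ be the weight when all edge variables are fixed, and assign each edge to one of its ends. Replace $T_v$ by
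$$W(\mathbf z_v,\mathbf 0)\Big/\prod_{e\text{ assigned to }v}W(z_e,\mathbf 0),$$
where $\mathbf z_v$ lists the variables at $v$ and all unlisted variables are 0. This changes the tables by constants, and by factors in single variables that cancel across each edge. It preserves regularity and, up to a constant, all answers. Each new entry has $O(N\log N)$ bits, also after clearing denominators, and our graphs $H$ will have at most $N$ vertices.

We need some linear algebra. Over any field, a linear space of matrices of rank at most one has a common one-dimensional column space or row space. We refer to this fact as $(*)$. The next lemma is an analogue of an observation of Popescu and Rohrlich [22] on entangled states, which Backens [23] has applied to counting problems.

**Lemma 5** *Let $F$ be positive and indecomposable, and select two or three of its variables. There are likelihoods in $\{1,\dots,7\}$ on the other variables such that summing these out leaves an indecomposable function.*

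**Proof.** Consider summing out one variable $X$ with a real vector $\lambda_X$. For a fixed bipartition of the remaining variables, the vectors giving rank at most one form an algebraic set. If it contained all vectors, then by $(*)$ all restrictions $F|_{X=x}$ would share a factor on one side, and $F$ would be decomposable. Some positive vector therefore avoids all of these finitely many sets.

Repeat this for every unselected variable. Indecomposability of the result is witnessed by at most three $2\times2$ minors. Their product is a non-zero polynomial of degree at most 6 in each likelihood entry, so it is non-zero at a point with coordinates in $\{1,\dots,7\}$. □

Summing one variable of a table in three binary variables against a vector $a$ gives a $2\times2$ *slice* $T(a)$. The space of all slices is a *pencil*. If the table is indecomposable, the pencil has dimension two, and by $(*)$ it contains an invertible matrix. At most two directions $a$ then give singular slices. Writing $[R]$ for the algebra spanned by $I$ and a non-scalar matrix $R$, we can express a pencil both as $A_0[R]$ and as $[S]A_0$ with $A_0$ invertible. Condition (R2) says that products of slices at adjacent vertices span all $2\times2$ matrices.

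**Lemma 6** *If an invertible $M$ maps no complex eigenline of $S$ to an eigenline of $R$, then the products in $[R]M[S]$ span all $2\times2$ matrices.*

**Proof.** Put $S'=MSM^{-1}$. By the Cayley–Hamilton identity, $RS'+S'R$ lies in the span of $I,R,S'$. The span of $I,R,S',RS'$ is therefore an algebra. It has no invariant line, so it is the full matrix algebra by Burnside's theorem. □

**Lemma 7** *Let $\mathcal B$ be positive, and let $H^\circ$ be $H$ with each edge subdivided once. If the interaction graph of a restriction $F$ of $\Pr$ has a 4-fat copy of $H^\circ$, then $\mathcal B$ realises a regular edge network on $H$ by likelihood evidence.*

**Proof.** Observe the values that define $F$. For a vertex $v$ of $H^\circ$, let $J_v$ be the closed neighbourhood of $B_v$ in $G(F)$. For an edge $e=uv$, let $Q_e$ be the closed neighbourhood of $B_e$ with $J_u\cup J_v$ removed. Observe all other variables to be 0. Every hyperedge that meets a set of the copy survives.

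By fatness, a surviving hyperedge either lies in one $J_v$, or meets exactly one $Q_e$ and lies in $Q_e\cup J_v$ for an end $v$ of $e$. Let $F_v$ and $F_e$ be the corresponding products of potentials. No $F_e$ depends on a variable of any $B_v$.

*The edges.* Let $e=uv$. Summing $F_e$ over $Q_e$ with given likelihoods produces a matrix $M_e$, indexed by the assignments to $J_u$ and to $J_v$. The set $B_e$ contains a path from $J_u$ to $J_v$ with non-empty interior in $Q_e$, and all edges of this path belong to $G(F_e)$. Treat $J_u$ and $J_v$ as single variables, and apply Lemma 5 to the indecomposable factor of $F_e$ that contains both. This gives likelihoods for which $M_e$ has rank at least two.

Among all such likelihoods with entries in $\{0,\dots,7\}$, choose one with the fewest non-zero entries. If every variable of $Q_e$ had only one permitted value, the rank would be one, as no potential involves both $J_u$ and $J_v$. So some variable has at least two permitted values. Split these into two non-empty parts, and let $z_e$ indicate the part. By minimality, each part alone gives a positive matrix of rank one. Hence
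$$M_e(\mathbf x,\mathbf y)=\sum_{z_e}a_{e,u}(z_e,\mathbf x)\,a_{e,v}(z_e,\mathbf y)$$
with positive factors. Since $M_e$ has rank two, neither of the ratios $a_{e,u}(1,\cdot)/a_{e,u}(0,\cdot)$ and $a_{e,v}(1,\cdot)/a_{e,v}(0,\cdot)$ is constant.

*The vertices.* Consider $F_v\prod_{e\ni v}a_{e,v}$. The factors $a_{e,v}$ do not involve $B_v$, so all edges of $G(F)$ incident with $B_v$ belong to the interaction graph of this function. Thus $J_v$ lies in one component. Each $z_e$ with $e\ni v$ lies in the same component, because its ratio is not constant. By Lemma 5, summing out $J_v$ with suitable likelihoods gives an indecomposable table $T_v$. The weight of the evidence with all $z_e$ fixed is proportional to $\prod_vT_v$.

*Regularity.* Each edge $uv$ of $H$ now carries two binary variables, linked by a positive invertible matrix $M$. Multiplying the likelihoods of their second parts by positive integers $d$ and $d'$ replaces $M$ by $DMD'$, where $D=\mathrm{diag}(1,d)$ and $D'=\mathrm{diag}(1,d')$.

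By Lemma 6, condition (R2) holds if $DMD'$ maps none of at most four given lines to any of at most four other given lines. Since $M$ is positive, for all but eight values of $d'$ the matrix $MD'$ maps none of the first lines to a coordinate axis. For such a $d'$, at most sixteen values of $d$ fail. Choose suitable $d,d'\le17$, and absorb $DMD'$ into $T_v$ by summing out the variable next to $v$. Invertible matrices on other edges affect neither (R1) nor (R2), so the result is regular. □

By Example 2, an analogue for ordinary evidence needs some assumption on the tables.

**Definition 3** *A binary network is* generic *if the following holds for all ordinary evidence $\mathbf e$ and all disjoint sets $\mathbf X,\mathbf Y$ of at most two unobserved variables each. The matrix $(\Pr(\mathbf x,\mathbf y,\mathbf e))_{\mathbf x,\mathbf y}$ has the largest rank attained by any binary network on the same digraph.*

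For each digraph, the non-generic tables lie in the zero set of a non-zero polynomial. In particular, they form a set of measure zero.

Let $H^+$ be obtained from $H$ by replacing each edge $uv$ by a new cycle $abcd$, two new vertices $u',v'$, and the edges $uu',u'a,u'b,v'c,v'd,v'v$. This graph is planar and subcubic.

**Lemma 8** *Let $\mathcal B$ be positive, binary and generic. If $G^M_{\mathcal B}$ has an induced expansion of $H^+$, then $\mathcal B$ realises a regular edge network on $H$ by ordinary evidence.*

**Proof.** Each cycle $abcd$ gives an induced cycle of length at least four in the moralised graph. One of its edges is not an arc, since otherwise its topologically last vertex would have two non-adjacent parents. This edge lies on the induced path representing $uu'abcdv'v$ or on the one representing $uu'badcv'v$. Keep that path and discard the rest of the replacement.

We obtain an induced expansion $\Gamma$ of $H$ in which every path has a *marked* edge that is not an arc and lies in no triangle of $\Gamma$. The ends of a marked edge have a common child. Neither this child nor any of its other parents belongs to $\Gamma$.

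Observe all variables outside $\Gamma$ to be 0, and let $z_e$ be an inner vertex of the path of $e$. Deleting the vertices $z_e$ leaves one component $J_v$ for each vertex of $H$. The unobserved variables of a probability table form a clique in $\Gamma$. We can thus assign each table to a vertex $v$ so that they belong to $J_v\cup\{z_e:e\ni v\}$. Summing the product of the assigned tables over $J_v$ defines $T_v$.

Up to non-zero row and column factors, the matrices whose ranks occur in (R1) and (R2) are among those of Definition 3. To obtain them, observe everything except the one or two sets $J_v$ concerned and their edge variables. It therefore suffices to find one choice of probability tables that gives a regular edge network.

Any single edge of $\Gamma$ belongs to the interaction graph of the conditional distribution for some positive tables: let one table couple its two ends and make all others uniform. This property is the non-vanishing of a polynomial, so some positive tables achieve it for all edges at once. The conditional distribution is then a product of indecomposable tables on the triangles and invertible matrices on the other edges. At a vertex of degree 3, the table $T_v$ arises from a triangle table or a weighted equality by applying invertible matrices along the legs. This gives (R1).

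Finally, the table of the observed child of a marked edge lets us make the matrix on that edge any positive matrix, up to scale, without changing the other factors. Positive matrices are not contained in a proper algebraic set. We can therefore choose each of them to be invertible and such that the product along its path satisfies Lemma 6. This gives (R2). □

### 4.3 Counting with a regular edge network

We now construct the graph $H$. The changes of basis and the interpolation below are standard tools for Holant problems [24, 25].

Consider a cubic multigraph with a binary variable on each half-edge, a table $S_v$ at each vertex and a matrix $M_e$ on each edge. Let $\Phi(S;M)$ be the sum, over all assignments, of the product of all tables and matrices.

For an instance $\varphi$ of #SAT($s$), let $g_{ij}(x_i,y_j)$ be 0 if $y_j=1$ and the value $x_i$ satisfies clause $j$, and let it be 1 otherwise. The number of solutions is
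$$\sum_{x,y\in\{0,1\}^s}\ \prod_j(-1)^{y_j}\prod_{i,j}g_{ij}(x_i,y_j).$$
Run a wire for $x_i$ along row $i$ of a square array, and a wire for $y_j$ along column $j$. In cell $(i,j)$, put an equality vertex on both wires just before they cross, and join these vertices by an edge carrying $g_{ij}$. Absorb the signs into $g_{1j}$. Replace each crossing by the planar crossover made of three equality vertices and three parity vertices [26]. Close each loose end by an equality vertex with a loop.

Let $E$ be the table that is 1 when exactly one of its three variables is 1, and 0 otherwise. A triangle of three copies of $E$ computes odd parity, which is $\frac12\big((1,1)^{\otimes3}-(1,-1)^{\otimes3}\big)$. Applying matrices to its legs yields any sum of two product tables, including equality and even parity. We replace every vertex by such a triangle and call the resulting planar cubic multigraph $H_0$. It depends only on $s$. From $\varphi$ we can easily compute matrices $M^\varphi$ over $\mathbb Z[\frac12]$ such that
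$$\Phi(E;M^\varphi)\ \text{ is the number of solutions of }\varphi.\tag{3}$$

Subdivide every edge of $H_0$ nine times, and join each new vertex to the root of its own complete binary tree. Fix some of the variables in such a tree, possibly including the variable on the edge above its root. Summing out the tree gives a non-negative vector on that edge, which we call a *message*. The next proof applies Elekes's incidence argument [27] repeatedly along a tree, in the manner of [28].

**Lemma 9** *There is a function $D(P)=O(\log\log P)$ such that, in every regular edge network, a pendant complete binary tree of depth $D(P)$ has at least $P$ pairwise non-proportional messages.*

**Proof.** Let $n_j$ be the least possible number of message directions at depth $j$. A leaf gives both coordinate axes and a positive vector, so $n_0\ge3$. At an inner vertex, choose a message of one child that gives an invertible slice. This slice maps the directions of the other child to distinct positive directions. Fixing the top variable adds the two axes. Hence $n_{j+1}\ge n_j+2$.

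Put $t=n_j$. A message at depth $j+2$ can be formed as $A(b)B(c)a$. Here $A$ and $B$ are the pencils at the root and at one of its children, and each of $a,b,c$ ranges over $t$ directions. By (R2), different pairs $(b,c)$ give non-proportional matrices. Choose $(t-2)^2$ invertible ones.

Identify the non-negative directions with $[0,1]$. The graphs of the chosen projective maps are simple curves, any two of which meet at most twice. If there are $\mu$ output directions, then $t\mu$ points have at least $t(t-2)^2$ incidences with these curves. By (A1),
$$t(t-2)^2=O\big((t\mu)^{3/5}t^{8/5}+t\mu+t^2\big),$$
so $\mu=\Omega(t^{4/3})$. Beyond an absolute constant depth we thus have $n_{j+2}\ge n_j^{5/4}$. □

Let $H(s,L)$ be the graph just constructed, with trees of depth $D(L^{30})$. Each tree has $(\log L)^{O(1)}$ vertices. The array $H_0$ can be drawn in a grid of side $O(s)$, and refining the grid makes room for the trees. A grid of side $s(\log L)^{O(1)}$ therefore contains a subdivision of $H(s,L)$. The same holds for $H(s,L)^\circ$ and $H(s,L)^+$.

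**Lemma 10** *Let $\mathcal P_1,\mathcal P_2,\mathcal P_3$ be two-dimensional spaces of $2\times2$ matrices over a field, each containing an invertible matrix. Suppose that $\mathcal P_1\mathcal P_2$ and $\mathcal P_2\mathcal P_3$ both span all matrices. After excluding at most two directions in $\mathcal P_2$, the map $(A,B,C)\mapsto ABC$ from triples of invertible directions to $\mathrm{PGL}_2$ is at most two-to-one.*

**Proof.** We may take the field to be algebraically closed. Write $\mathcal P_1=A_0[R]$ and $\mathcal P_3=[S]C_0$. Exclude the invertible $B\in\mathcal P_2$ with $B[S]B^{-1}=[R]$. Each of these maps a fixed eigenline $\ell$ of $S$ to one of at most two eigenlines of $R$. If three directions were excluded, two would map $\ell$ to the same line. All of $\mathcal P_2$ would then map $\ell$ into that line, and $\mathcal P_1\mathcal P_2$ could not span.

The products $AB$ form a smooth quadric in the projective space of matrices. Each of its points determines the directions of $A$ and $B$, and its lines are the sets $A_1\mathcal P_2$ and $\mathcal P_1B_1$. Triples with product $g$ give distinct points $AB=gC^{-1}$ on the line $\Lambda=gC_0^{-1}[S]$. If there are three such triples, then $\Lambda$ lies in the quadric.

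If $\Lambda=A_1\mathcal P_2$, then $A_1$ is invertible and $\mathcal P_2\mathcal P_3\subseteq A_1^{-1}gC_0^{-1}[S]C_0$, which has dimension two. If $\Lambda=\mathcal P_1B_1$, then $B_1$ is the middle factor of the three triples. For an invertible $X\in\Lambda$, the space $X^{-1}\Lambda$ equals both $[S]$ and $B_1^{-1}[R]B_1$, so $B_1$ was excluded. Both cases are impossible. □

**Lemma 11** *Let $L$ be sufficiently large. Consider a regular edge network on $H(s,L)$ with integer tables of at most $L$ bits in total. Then #SAT($s$) reduces to answering its queries with overhead $L^{O(1)}$.*

**Proof.** Note that $s$ and the numbers of vertices and edges are at most $L$.

*Choosing primes.* We use the counting argument of Gallagher's larger sieve [29]. Put $P=L^{30}$. For each tree choose $P$ non-proportional messages, and divide each by the greatest common divisor of its entries. All entries are at most $2^{2L}$. Two of these vectors are proportional modulo a prime only if it divides their determinant, which happens for at most $4L$ primes.

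Let $\pi=\Theta(P/\log P)$ be the number of primes between $P$ and $2P$. For at least half of them, at most $8L^2P^2/\pi$ ordered pairs of distinct messages become proportional, counted over all trees. By the Cauchy–Schwarz inequality, modulo such a prime $p$ every tree has at least
$$\frac{P^2}{P+8L^2P^2/\pi}\ \ge\ \frac{\pi}{9L^2}\ \ge\ p^{0.9}+4$$
directions. Regularity is witnessed by $O(L)$ non-zero minors of $O(L)$ bits each. Discard the $O(L^2)$ primes that divide one of them. At least $s$ primes remain. By Chinese remaindering, it suffices to count solutions modulo each of $s$ such primes $p$.

*Choosing matrices.* On an edge of $H_0$, nine messages determine a product of nine slices. By Lemma 10, three consecutive slices give at least $p^{2.7}/2$ elements of $\mathrm{PGL}_2(p)$. At least half of these lie in one coset of the normal subgroup $\mathrm{PSL}_2(p)$ of index two. Since $(p^{2.7}/4)^3>p^8$, result (A2) shows that the products of nine slices cover a whole coset. The two cosets are distinguished by whether the determinant is a square.

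For every edge and every element of its coset, we store the observations that produce this element and the scalars involved. These tables have size $L^{O(1)}$. We can now evaluate $\Phi(T;M)$ over $\mathbb F_p$ whenever each $M_e$ lies in the coset of its edge. We ask one query, divide by the stored common divisors over the integers, reduce modulo $p$, and correct by the non-zero scalars.

Two interpolations remove the restriction on $M$. If all $M_e$ are invertible, multiply those in the wrong coset by $\mathrm{diag}(1,u)$. The value is a polynomial in $u$ of degree at most $L$, which we can evaluate at every non-square. We interpolate it at $u=1$. For arbitrary matrices, use $M_e+uI$. All of these are invertible except for at most $2L$ values of $u$, and we interpolate at $u=0$.

*Changing the vertex tables.* View the table $T$ at a vertex of $H_0$ as a trilinear form over $\mathbb F_p$. Choose $a$ and $b$ such that $T(a,\cdot,\cdot)$ and $T(\cdot,b,\cdot)$ are invertible, and choose $c\ne0$ with $T(a,b,c)=0$. The linear forms $T(\cdot,b,c)$, $T(a,\cdot,c)$ and $T(a,b,\cdot)$ are all non-zero. We can thus choose $a',b',c'$ with
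$$T(a',b,c)=T(a,b',c)=T(a,b,c')=1.$$
Apply the matrices with columns $(a,ta')$, $(b,tb')$ and $(c,tc')$ to the three legs. This turns $T$ into $tE$ plus terms of higher degree in $t$.

Do this at all $\nu$ vertices of $H_0$, and multiply the leg matrices into the edge matrices $M^\varphi_e$. We can evaluate the result for every $t\in\mathbb F_p$. It is a polynomial of degree at most $3\nu$ whose coefficient of $t^\nu$ is $\Phi(E;M^\varphi)$. A last interpolation and (3) give the count modulo $p$. □

### 4.4 The main theorems

The following table lists three settings, each with a parameter $k$ and a problem $\Pi(\mathcal B)$. In all of them the network $\mathcal B$ is positive.

| Setting | Condition on $\mathcal B$ | Parameter $k$ | Problem $\Pi(\mathcal B)$ |
|---|---|---|---|
| (a) | $G(\mathcal B)$ excludes $K_h$ | $\mathrm{cd}(\mathcal B)$ | LIKELIHOOD INFERENCE |
| (b) | $G(\mathcal B)$ is planar or has maximum degree at most $h$ | $\mathrm{tw}(G(\mathcal B))$ | LIKELIHOOD INFERENCE |
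| (c) | $\mathcal B$ is binary and generic, and $G^M_{\mathcal B}$ excludes $K_h$ | $\mathrm{tw}(G^M_{\mathcal B})$ | INFERENCE |

The *planar cases* are (b) with $G(\mathcal B)$ planar and (c) with $G^M_{\mathcal B}$ planar.

**Theorem 1** *There are an absolute constant $c$ and, for each $h$, a constant $C$ such that the following holds in each of the three settings. If $s\ge2$ and*
$$k\ge C(s\log N)^c,$$
*then #SAT($s$) reduces to $\Pi(\mathcal B)$ with overhead $N^c$. In the planar cases, $k\ge Cs(\log N)^c$ suffices.*

**Proof.** Let $H=H(s,N^3)$. The graphs $H^\circ$ and $H^+$ have $(s\log N)^{O(1)}$ vertices, and a grid of side $s(\log N)^{O(1)}$ contains a subdivision of each.

In setting (a), Lemma 4 gives a restriction whose interaction graph has a 4-fat copy of $H^\circ$. In setting (b), we use Lemma 2 for bounded degree, and Lemma 3 with $A=K_5$ for planar graphs. In either setting, Lemma 7 then realises a regular edge network on $H$.

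In setting (c), apply Lemma 4 to the auxiliary function $\prod(1+x_Xx_Y)$, where the product is over the edges $XY$ of $G^M_{\mathcal B}$. The interaction graphs of its restrictions are the induced subgraphs of $G^M_{\mathcal B}$. Its contextual depth is therefore the treedepth of that graph, which exceeds $k$. We obtain an induced subgraph with a 4-fat copy of $H^+$. In the planar case we use Lemma 3 instead. Lemmas 1 and 8 now realise a regular edge network on $H$ by ordinary evidence.

In all cases we may take the tables to be integral with at most $N^3$ bits. Each query is answered from a weight, and hence from at most $N$ instances of $\Pi(\mathcal B)$. Lemma 11 completes the proof. □

Our main result combines this reduction with the bound for recursive conditioning.

**Theorem 2** *Fix $h$ and one of the three settings, and assume $\mathrm H_\delta$ for some $0<\delta<1$. There is an $\varepsilon>0$ such that every network in this setting with sufficiently large $k$ satisfies*
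$$\mathrm{size}(\Pi(\mathcal B))\ge2^{k^\varepsilon}/N^c.$$
*A class of such networks has quasi-polynomial circuits for $\Pi$ if and only if $k\le(\log N)^{O(1)}$ on the class.*

*If $\mathrm H_\delta$ holds for every $\delta<1$, then in the planar cases every sequence of networks with $\log k/\log\log N\to\infty$ satisfies*
$$\mathrm{size}(\Pi(\mathcal B))=2^{k^{1\pm o(1)}}.$$

**Proof.** Put $\varepsilon=\delta/(3c)$. If $\log N\ge k^{1/(3c)}$, the lower bound is trivial. Otherwise, for large $k$, Theorem 1 applies with $s=\lceil k^{1/(3c)}\rceil$ and gives
$$N^c\cdot\mathrm{size}(\Pi(\mathcal B))\ge2^{s^\delta}\ge2^{k^\varepsilon}.$$
By (1) and (2), we have $\mathrm{size}(\Pi(\mathcal B))\le2^{O((k+1)\log^2N)}$ in each setting. The two bounds give the characterisation.

In the last statement, $\log N=k^{o(1)}$. The upper bound is then $2^{k^{1+o(1)}}$. The lower bound follows from the planar part of Theorem 1 with $s=\lfloor k/(C(\log N)^c)\rfloor=k^{1-o(1)}$. □

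## 5 CONCLUSIONS

We have studied exact inference one network at a time. For positive networks that exclude a fixed topological minor, and under Hypothesis $\mathrm H_\delta$, our results answer the question raised in [2] at the scale of quasi-polynomial circuits. With likelihood evidence, small treewidth is not always necessary, but small contextual depth is both necessary and sufficient. Any local structure that makes a class of these networks tractable at this scale can thus be exploited by conditioning and splitting into independent parts. For planar and bounded-degree interaction graphs, small treewidth is itself necessary, whatever the positive tables are. For generic binary networks it is necessary even with ordinary evidence.

The results have several limits. They concern exact probabilities, and say nothing about approximation. They exclude determinism for a reason: replacing the root of Example 1 by a tree of exact copies gives an easy network whose moralised graph has bounded degree and large treewidth. Outside the planar cases, our upper and lower bounds agree only up to a polynomial in the exponent. We have not classified the non-generic networks, such as that of Example 2, under ordinary evidence. Finally, we do not know whether contextual depth characterises all positive networks of bounded indegree.
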